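# Density and hazard estimation beyond follow-up when the error distribution varies in an unknown family

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a right censored response $Y=m(X)+\sigma(X)\varepsilon$ with a $d$-dimensional covariate. If $\varepsilon$ is independent of $X$, the conditional density and hazard at $x$ can be estimated beyond the follow-up at $x$, by borrowing from a lightly censored region. We drop this independence and let the law of $\varepsilon$ move in an unknown family through $k$ unknown parameters $\theta(x)$.

We assume that an early part of every conditional distribution is observable, is smooth in $x$, and determines $\theta(x)$ stably. The functions $m,\sigma,\theta$ have Hölder smoothness $\beta$. The family of hazards has smoothness $\alpha>1$ in time and $\gamma>1$ in its parameter, with $\gamma\ge\beta$. We show that the tail at $x$ can be recovered as soon as a single interior point of the lightly censored region has the same parameter value as $x$. For $k\ge1$ the minimax rate is then
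$$(\log n/n)^{\beta/(2\beta+d)}+n^{-1/(2+1/\alpha+D/\gamma)}.$$
Here $D=(d+k-1)/2$ if $\beta\ge2$ and $k<d$, and $D$ is also determined in the other cases. The rate is exact up to constants, except when $d/\beta=1/\alpha+D/\gamma$, where a logarithmic gap remains. The estimator uses the smoothness constants, but needs no knowledge of $k$, of the family or of the region. It comes with an honest confidence interval whose length has the same order.

KEY WORDS: Density function; Hazard rate; Minimax rate; Near-critical points; Right censoring; Transfer of tail information.

## 1 Introduction

Suppose that a survival time, or a monotone transformation $Y$ of it, is right censored, and that a covariate $X\in\mathbb R^d$ is recorded for every subject. Write
$$Y=m(X)+\sigma(X)\varepsilon, \tag{1.1}$$
with unknown location and scale functions $m$ and $\sigma$. Van Keilegom and Veraverbeke (2002), building on Van Keilegom and Akritas (1999), showed for $d=1$ that independence of $\varepsilon$ and $X$ brings two gains. The density and hazard at $x$ can be estimated at times to which no subject near $x$ is followed, and the estimators converge at the rate of a one-dimensional smoother.

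Both gains rest on the assumption that all conditional distributions have the same shape. This fails in general under proportional hazards, for example, and it cannot be checked in the tail where it is used. We determine what remains of the two gains when the shape varies. Our model is that the hazard of $\varepsilon$ given $X=x$ equals
$$\psi(u,\theta(x)), \tag{1.2}$$
where the family $\psi$, the parameter $\theta(x)\in\mathbb R^k$ and the dimension $k$ are all unknown. The case $k=0$ is the location-scale model. Proportional hazards and proportional odds, with unspecified baseline and regression function, have the form (1.2) with $k=1$. The models of Rigby and Stasinopoulos (2005) also have this form, but with a known family.

As in the location-scale theory, we need an early part of each conditional distribution to be observable and smooth in $x$. We assume in addition that this part determines $\theta(x)$ stably. Smoothness is measured by $\beta$ for $m,\sigma,\theta$, by $\alpha>1$ for $\psi$ in time, and by $\gamma>1$ for $\psi$ in its parameter. We require $\gamma\ge\beta$.

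Our first finding concerns the tail. Call $x'$ a *twin* of $x$ if it lies in the interior of a lightly censored region and $\theta(x')=\theta(x)$. Its location and scale may differ from those of $x$. One twin, at an unknown position, is enough to recover the tail at $x$ at a polynomial rate. No density is assumed for $\theta(X)$. If the best match has a parameter at distance $\rho$, the minimax risk acquires an additional term of exact order $\rho$.

Our second finding is the rate. For $k\ge1$ and an exact twin it is
$$\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+d)}+n^{-1/(2+1/\alpha+D/\gamma)}, \tag{1.3}$$
with a logarithmic gap between our bounds only when the two exponents coincide. The logarithm in (1.3) is necessary although the loss is pointwise, because the twin has to be found. The dimension $D$ is in general neither $k$ nor $d$. For $\beta\ge2$ and $k<d$ it equals $(d+k-1)/2$, a value produced by the folds of $\theta$, where near-twins are scarce. If $\alpha=\beta=\gamma\ge2$ and $k\le d-2$, the first term dominates. Both gains of the location-scale model then survive, up to a logarithm, although the family is unknown.

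Several lines of earlier work are related. McKeague and Utikal (1990) and Li and Doss (1995) estimate an unrestricted conditional hazard within follow-up. Bouaziz and Lopez (2010) treat a censored conditional density with a linear index. Predicting late outcomes from early ones in another group is the idea behind the surrogate index of Athey, Chetty, Imbens and Kang (2019), where surrogates are observed for each subject and overlap is assumed. Mammen, Rothe and Schienle (2012) study regression on an estimated index with a regular density, and Gaïffas (2005) studies an observed covariate whose density degenerates. For composite functions, see Baraud and Birgé (2014) and Schmidt-Hieber (2020) under integrated loss, and Juditsky, Lepski and Tsybakov (2009) for a scalar inner function under supremum loss. We know of no earlier rate for tail transfer under (1.2).

We borrow several tools. These are the least squares estimator of Aalen (1980), localized as in Li and Doss (1995); weights that minimize a worst-case error bound (Donoho, 1994; Armstrong and Kolesár, 2018); and separate resolutions in the two variables (Neumann and von Sachs, 1997). The geometric argument uses neighborhoods aligned with the derivative, as in Juditsky, Lepski and Tsybakov (2009), and the notion of a near-critical point from Yomdin (1983). The logarithm in the lower bound comes from a mixture argument of the kind found in Ingster and Suslina (2003).

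Section 2 sets out the assumptions and constructs the estimators. The results are stated in Section 3 and proved in Section 4. The Appendix holds four auxiliary propositions.

## 2 Definitions and assumptions

The covariate takes values in $R_X=[0,1]^d$. The censoring time $C$ is independent of $Y$ given $X$. We observe independent copies of $(X,Z,\Delta)$, where $Z=\min(Y,C)$ and $\Delta=I(Y\le C)$. For convenience the sample size is $3n$, with $n\ge3$, and the sample is split into three parts of size $n$.

Write $f(y|x)$, $\lambda(y|x)$ and $\Lambda(y|x)$ for the conditional density, hazard and cumulative hazard of $Y$. Fix $0<q_0<q_1$ and define location and scale through two low quantiles:
$$\Lambda(m(x)|x)=q_0,\qquad \Lambda(m(x)+\sigma(x)|x)=q_1 .$$
Fix $T>1$. Our targets are $f(y|x)$ and $\lambda(y|x)$ on
$$\Omega=\{(x,y):\ 0\le (y-m(x))/\sigma(x)\le T\}.$$

For $s>0$ and $l=\lceil s\rceil-1$, the Hölder norm is
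$$\|g\|_{[s]}=\max_{i\le l}\sup|\nabla^ig|+\sup_{z\ne z'}\frac{|\nabla^lg(z)-\nabla^lg(z')|}{|z-z'|^{s-l}},$$
where $|\cdot|$ is the Euclidean or operator norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to Lebesgue measure. We fix $L>1$ and
$$\alpha>1,\qquad\beta>0,\qquad\gamma>1,\qquad\gamma\ge\beta .$$
Let $U=[-1,T+2]$, and let $\Theta$ be the closed ball of radius 2 about the origin of $\mathbb R^k$. The assumptions are as follows.

**(A1)** (i) The density of $X$ lies between $1/L$ and $L$.

(ii) The norms $\|m\|_{[\beta]}$, $\|\sigma\|_{[\beta]}$ and $\|\theta\|_{[\beta]}$ are at most $L$. Also $\sigma\ge1/L$ and $|\theta|\le1$.

**(A2)** (i) For $u\in U$, $\ \sigma(x)\lambda(m(x)+\sigma(x)u\,|\,x)=\psi(u,\theta(x))$.

(ii) On $U\times\Theta$ we have $\psi\ge1/L$, $\ \|\psi(\cdot,\vartheta)\|_{[\alpha]}\le L$ and $\|\psi(u,\cdot)\|_{[\gamma]}\le L$.

**(A3)** (i) $P(Z>m(x)+\sigma(x)+1/L\,|\,X=x)\ge1/L$ for all $x$.

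(ii) There is a function $\lambda^0(t,x)$, equal to $\lambda(t|x)$ for $t\le m(x)+\sigma(x)+1/L$, with $\int\|\lambda^0(t,\cdot)\|_{[\beta]}\,dt\le L$.

(iii) For all $\vartheta,\vartheta'\in\Theta$,
$$\sup_{0\le u\le1}\Big|\int_0^u\{\psi(t,\vartheta)-\psi(t,\vartheta')\}\,dt\Big|\ge|\vartheta-\vartheta'|/L .$$

Condition (A3)(iii) says that different members of the family already differ early on. It is empty when $k=0$. Neither the design density nor the censoring distribution has to be continuous.

A point $x'$ is *lightly censored* if the ball of radius $1/L$ about $x'$ lies in $R_X$ and, for every $z$ in that ball,
$$P(Z>m(z)+\sigma(z)(T+2)\,|\,X=z)\ge1/L .$$
Put
$$\rho(x)=\inf\{|\theta(x)-\theta(x')|:\ x'\text{ lightly censored}\},$$
with $\inf\emptyset=\infty$. A twin of $x$ is a lightly censored $x'$ with $\theta(x')=\theta(x)$. It is *regular* if $\beta>1$, $k\le d$ and the $k$-th largest singular value of $\nabla\theta(x')$ is at least $1/L$. For $k=0$, every lightly censored point counts as a regular twin.

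The rates are expressed through
$$r_n=(\log n/n)^{\beta/(2\beta+d)},\qquad s_n(D)=n^{-1/(2+1/\alpha+D/\gamma)},$$
where, for $k\ge1$,
$$D=\begin{cases} d/\beta & \beta\le1,\\ d&\beta>1,\ k\ge d,\\ k-1+\dfrac{d-k+1}{\min(\beta,2)}&\beta>1,\ k<d.\end{cases} \tag{2.1}$$
The symbol $\lesssim$ hides constants that depend only on $d,\alpha,\beta,\gamma,L,T,q_0,q_1$. The letter $c$ denotes small positive constants of the same kind.

We now construct the estimators. Divide $R_X$ into cubes $H$ of side $h$, and these into *cells* $I$ of side $\ell$, where
$$1/h=\lceil(n/\log n)^{1/(2\beta+d)}\rceil,\qquad h/\ell=\lceil h\,(n/\log^2n)^{1/d}\rceil .$$
Thus $h^\beta\asymp r_n$ and $n\ell^d\asymp\log^2n$. Let $e_I$ be a vector formed by an orthonormal basis, in $L_2(I)$, of the polynomials of degree less than $\beta$. Define $e_H$ in the same way. For one part of the sample, let
$$G_I(t)=n^{-1}\sum_{X_i\in I}1\{Z_i\ge t\}\,e_I(X_i)e_I(X_i)^\top .$$
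Let $J_I(t)$ be the indicator that $I$ contains at most $2Ln\ell^d$ observations and that all eigenvalues of $G_I(t)$ are at least $1/(2L^2)$. For a bounded function $K(t,z)$, put $K_I(t)=\int_IK(t,z)e_I(z)\,dz$ and
$$A(K)=n^{-1}\sum_I\sum_{X_i\in I}\Delta_i\,J_I(Z_i)\,K_I(Z_i)^\top G_I(Z_i)^{-1}e_I(X_i). \tag{2.2}$$
Terms with $J_I=0$ are zero. The statistic $A(K)$ estimates the integral of $K$ times the conditional hazard.

*Step 1: the early part.* From the first part of the sample compute, for $x\in H$,
$$\hat\Lambda(y|x)=A(K),\qquad K(t,z)=1\{t\le y,\ z\in H\}\,e_H(x)^\top e_H(z).$$
Let $\tilde m_i(x)=\inf\{y:\hat\Lambda(y|x)\ge q_i\}$ for $i=0,1$. Among the pairs that obey the bounds in (A1)(ii), choose $(\hat m,\hat\sigma)$ to minimize
$$\sup|\hat m-\tilde m_0|+\sup|\hat m+\hat\sigma-\tilde m_1|.$$
With $M=\lceil2L^2\rceil$, summarize the early shape by
$$\hat V(x)=\big(\hat\Lambda(\hat m(x)+\hat\sigma(x)i/M\,|\,x)\big)_{i=1}^M .$$
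In the other two parts of the sample, replace $Z_i$ by the residual $\hat E_i=(Z_i-\hat m(X_i))/\hat\sigma(X_i)$.

*Step 2: the lightly censored region.* Let $\hat B$ be the union of the cells for which all eigenvalues of $G_I(T+1)$, computed from the second part, are at least $3/(4L^2)$.

*Step 3: the transfer.* We split the hazard into frequency bands in time and pool each band with its own weights. Let $K_2$ be bounded and supported in $[0,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil\alpha\rceil-1$. For $0\le j\le j_n=\lfloor\log_2n\rfloor$, put $a_j=2^{-j}$ and
$$W_0=K_2,\qquad W_j(t)=a_j^{-1}K_2(t/a_j)-a_{j-1}^{-1}K_2(t/a_{j-1})\quad(j\ge1).$$
Let $\mathcal G_j$ be the class of functions $g:\mathbb R^M\to\mathbb R$ with $\sup|g|\le a_j^\alpha$ and $\|g\|_{[\gamma]}\le1$. For the target point $x$, choose $\hat p_j\in L_2(\hat B)$ to minimize the convex criterion
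$$Q_j(p)=\sup_{g\in\mathcal G_j}\Big|g(\hat V(x))-\int p(z)g(\hat V(z))\,dz\Big|+\frac{r_n\|p\|_1}{(j+1)^2}+\frac{\|p\|_2}{(na_j)^{1/2}} . \tag{2.3}$$
From the third part compute, for $0\le u\le T$,
$$\sum_{j=0}^{j_n}A(K_{j,u}),\qquad K_{j,u}(t,z)=W_j(t-u)\,\hat p_j(z),$$
and let $\hat\psi(u)$ be this sum truncated to $[0,L]$. Let $\hat u$ be $(y-\hat m(x))/\hat\sigma(x)$ truncated to $[0,T]$. The estimators are
$$\hat\lambda(y|x)=\frac{\hat\psi(\hat u)}{\hat\sigma(x)},\qquad \hat f(y|x)=\hat\lambda(y|x)\exp\Big\{-q_0-\int_0^{\hat u}\hat\psi(u)\,du\Big\}. \tag{2.4}$$
We also record $\hat Q=r_n+\sum_jQ_j(\hat p_j)$.

All minimizations are carried out to within $1/n$ over a countable dense set, which for (2.3) consists of bounded functions. This makes the estimators measurable. If the criterion in Step 1 is infinite, any admissible pair is used.

## 3 Main results

Write $\mathrm{err}(x,y)=|\hat f(y|x)-f(y|x)|+|\hat\lambda(y|x)-\lambda(y|x)|$.

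**Theorem 3.1** *Assume (A1)–(A3), and let $(x,y)\in\Omega$.*

*(i) If $k\ge1$ and $d/\beta\ne1/\alpha+D/\gamma$, then*
$$E\,\mathrm{err}(x,y)\lesssim\rho(x)+r_n+s_n(D).$$
*If $d/\beta=1/\alpha+D/\gamma$, the bound holds with $s_n(D)\log n$ in place of $s_n(D)$.*

*(ii) If $k\ge0$ and $x$ has a regular twin, then $E\,\mathrm{err}(x,y)\lesssim r_n+s_n(k)$.*

The estimator is the same in all cases. For $k=0$, $d=1$ and $\alpha=\beta=2$, part (ii) gives $(\log n/n)^{2/5}$. This is within a logarithm of the rate that Van Keilegom and Veraverbeke (2002) obtain with an estimator that relies on $k=0$.

None of the three terms in part (i) can be improved. Fix $x\in R_X$ and $y\in(1,T]$. Let $\mathcal P_k(\rho)$ be the set of models that satisfy (A1)–(A3) with $k$ parameters, $(x,y)\in\Omega$ and $\rho(x)\le\rho$. Let $\mathcal P_k^{\rm reg}$ consist of the models in $\mathcal P_k(0)$ in which $x$ has a regular twin.

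**Theorem 3.2** *Let $k\ge1$, and let $L$ be large enough in terms of $k,x,y$ and the other fixed constants. There is a $c_0>0$ such that, for all large $n$ and all $\rho\in[0,1]$,*
$$\inf_{\tilde\lambda}\sup_{\mathcal P_k(\rho)}E|\tilde\lambda-\lambda(y|x)|\ge c_0\{\rho+r_n+s_n(D)\}.$$
*If $\beta>1$ and $k\le d$, then also*
$$\inf_{\tilde\lambda}\sup_{\mathcal P_k^{\rm reg}}E|\tilde\lambda-\lambda(y|x)|\ge c_0\{n^{-\beta/(2\beta+d)}+s_n(k)\}.$$
*The infima are over all estimators, and the same bounds hold for $f(y|x)$. They remain true if $m$, $\sigma$, the design and the censoring distribution are known.*

For example, let $d=3$, $k=1$, $\alpha=2$ and $\beta=\gamma=4$. With one twin the minimax rate is $n^{-8/23}$. With a regular twin it is $n^{-4/11}$, up to a logarithm. The usual rate for an unrestricted hazard of this smoothness is $n^{-4/13}$, and it applies only within follow-up.

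The user need not know whether a twin exists, because $\hat Q$ measures how well the tail can be transferred.

**Theorem 3.3** *There is a constant $C_0$, depending only on $d,\alpha,\beta,\gamma,L,T,q_0,q_1$, with the following property. Under (A1)–(A3), for every $k\ge0$, $(x,y)\in\Omega$ and $\delta\in(0,1)$,*
$$P\{\mathrm{err}(x,y)>C_0\hat Q/\delta\}\le\delta+C_0/n .$$
*No twin is assumed here. Moreover, $E\hat Q$ satisfies each bound of Theorem 3.1 under the conditions of that bound.*

Thus the intervals of half-length $C_0\hat Q/\delta$ about the estimators are honest, and their length adapts to $k$, to $\rho(x)$ and to the regularity of the twin. The constant is conservative, and we do not claim adaptation to $\alpha,\beta,\gamma$.

**Remark 3.4** The proof of Theorem 3.2 does not use $\gamma\ge\beta$. If $2\le\gamma<\beta$, Theorem 3.1 applies with $\beta$ replaced by $\gamma$ and with $L$ enlarged, and $D$ is unchanged. Hence $\rho+s_n(D)$ is still the exact rate when $d/\gamma<1/\alpha+D/\gamma$. We leave open the other cases with $\gamma<\beta$, as well as the power of the logarithm when $d/\beta=1/\alpha+D/\gamma$.

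## 4 Proofs

We use two standard facts about Hölder functions. First, a composition $g_1\circ g_2$ on convex domains has bounded norm of order $s$ if $g_2$ has bounded norm of order $s$ and $g_1$ has bounded norm of order at least $\max(s,1)$. Second, on a fixed cube or on the whole space,
$$\|g\|_{[s]}\lesssim1\quad\text{implies}\quad\sup|\nabla^ig|\lesssim(\sup|g|)^{1-i/s}\quad\text{for integers }i<s. \tag{4.1}$$
Put
$$v(\vartheta)=\Big(q_0+\int_0^{i/M}\psi(t,\vartheta)\,dt\Big)_{i=1}^M,\qquad V=v\circ\theta,\qquad w_j=a_j^{\alpha/\gamma}.$$
By (4.1), every $g\in\mathcal G_j$ satisfies
$$\|w_j^{-\gamma}g(w_j\,\cdot)\|_{[\gamma]}\lesssim1,\qquad\sup|\nabla g|\lesssim w_j^{\gamma-1}\lesssim(j+1)^{-2}. \tag{4.2}$$

**Proof of Theorem 3.1.** The error is bounded. So is $\hat Q$, because $Q_j(0)\le a_j^\alpha$. We may therefore take $n$ large and work on the event $\mathcal E$ of Proposition A.2, whose complement has probability $O(1/n)$. Let $E'$ denote expectation given the first two parts of the sample. We first show that
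$$E'\,\mathrm{err}(x,y)\lesssim\hat Q\quad\text{on }\mathcal E, \tag{4.3}$$
and then bound $\hat Q$.

*The hazard of the residuals.* Let $\xi=(\hat m-m)/\sigma$ and $\zeta=\hat\sigma/\sigma-1$. Both functions are uniformly $O(r_n)$ and have bounded norm of order $\beta$. For $t\in[0,T+1]$, the conditional hazard on the residual scale is
$$\varphi(t,z)=(1+\zeta(z))\,\psi(t+\xi(z)+\zeta(z)t,\theta(z))=\psi(t,\theta(z))+R(t,z).$$
With $t_s=t+s(\xi+\zeta t)$, and with $\psi'$ the derivative in time, the remainder is
$$R(t,z)=\int_0^1\big\{\zeta\,\psi(t_s,\theta)+(1+s\zeta)(\xi+\zeta t)\,\psi'(t_s,\theta)\big\}\,ds. \tag{4.4}$$
Hence $R(\cdot,z)$ has norm $O(r_n)$ of order $\min(\alpha-1,1)$. We have $\|W_j\|_1\lesssim1$, and for $j\ge1$ the function $W_j$ has integral zero and support in $[0,2a_j]$. It follows that
$$\Big|\int W_j(t-u)R(t,z)\,dt\Big|\lesssim r_na_j^{\min(\alpha-1,1)}\lesssim r_n(j+1)^{-2}. \tag{4.5}$$

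Next we approximate $\varphi(t,\cdot)$ on a cell. Since $\gamma\ge\max(\beta,1)$, the function $\psi(t,\theta(\cdot))$ is within $O(\ell^\beta)$ of a polynomial of degree less than $\beta$. The remainder $R$ is Lipschitz in $(\xi,\zeta)$. On a cell, $\xi$ and $\zeta$ oscillate by $O(r_n(\ell/h)^{\min(\beta,1)})$; this is immediate for $\beta\le1$ and follows from (4.1) for $\beta>1$. Again by (4.1),
$$\sup_t|\psi'(t,\vartheta)-\psi'(t,\vartheta')|\lesssim|\vartheta-\vartheta'|^{1-1/\alpha}.$$
So changing the parameter from $\vartheta$ to $\vartheta'$ changes (4.4) by $O(r_n|\vartheta-\vartheta'|^{1-1/\alpha})$. Altogether, $\varphi(t,\cdot)$ is within $\omega$ of a polynomial of degree less than $\beta$ on each cell, where
$$\omega\lesssim r_nn^{-c}\lesssim r_n(j+1)^{-2}\qquad(j\le j_n). \tag{4.6}$$

*The error in one band.* Fix $u\in[0,T]$ and put $g_j(\vartheta)=\int W_j(t-u)\psi(t,\vartheta)\,dt$. By (A2) and the moment conditions on $K_2$,
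$$\sup|g_j|\lesssim a_j^\alpha,\qquad\|g_j\|_{[\gamma]}\lesssim1,\qquad\sum_{j\le j_n}g_j(\vartheta)=\psi(u,\vartheta)+O(n^{-\alpha}).$$
Let $\Pi$ be the map of Proposition A.3. Then $g_j\circ\theta=(g_j\circ\Pi)\circ V$, and $g_j\circ\Pi$ is a bounded multiple of a member of $\mathcal G_j$. Replacing $V$ by $\hat V$ with the help of (4.2) gives
$$\Big|g_j(\theta(x))-\int\hat p_j(z)g_j(\theta(z))\,dz\Big|\lesssim Q_j(\hat p_j)+r_n(j+1)^{-2}. \tag{4.7}$$

Let $\mathcal E'$ be the event that $J_I(T+1)=1$ in the third part for all cells $I\subset\hat B$. By Propositions A.1(i) and A.2, its conditional probability is $1-O(1/n)$. Since $\|W_j\|_2^2\lesssim1/a_j$, Proposition A.1(ii) yields
$$E'\Big[1_{\mathcal E'}\Big|A(K_{j,u})-\iint K_{j,u}\,\varphi\Big|\Big]\lesssim\frac{\|\hat p_j\|_2}{(na_j)^{1/2}}+\omega\|\hat p_j\|_1 .$$
Combine this with (4.5)–(4.7) and sum over $j$. Truncation does not increase the error, and the complement of $\mathcal E'$ contributes $O(1/n)$. Therefore
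$$\sup_{0\le u\le T}E'|\hat\psi(u)-\psi(u,\theta(x))|\lesssim\hat Q .$$
The point $\hat u$ is fixed under $E'$ and lies within $O(r_n)$ of $(y-m(x))/\sigma(x)$. Now (4.3) follows from (2.4), Fubini's theorem and the Lipschitz continuity of $\psi$.

*Bounding $\hat Q$ in case (i).* We may assume $\rho(x)<\infty$. Choose a lightly censored $x^*$ with $|\theta(x^*)-\theta(x)|\le\rho(x)+r_n$. Let $K_1$ be a bounded kernel on the unit ball of $\mathbb R^d$, with integral one and vanishing moments of orders $1,\dots,\lceil\gamma\rceil-1$.

Take the map $\chi$ of Proposition A.4(i) with $w=w_j$. For $\tau\in(0,1]$, let $p$ be the density of the image under $\chi$ of the signed measure $\tau^{-d}K_1(z/\tau)\,dz$. It is supported in $\hat B$, and a change of variables gives
$$\|p\|_1\lesssim1,\qquad\|p\|_2^2\lesssim w_j^{-D}\tau^{-d}.$$
The map $w_j^{-1}\{\theta\circ\chi-\theta(x^*)\}$ has bounded norm of order $\beta$. The map $\vartheta\mapsto w_j^{-1}\{v(\theta(x^*)+w_j\vartheta)-V(x^*)\}$ has bounded norm of order $\gamma$ on bounded parts of its domain. Composing these two maps with the function in (4.2), we obtain
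$$\|g\circ V\circ\chi\|_{[\beta]}\lesssim w_j^\gamma=a_j^\alpha\qquad(g\in\mathcal G_j).$$
Taylor's formula now gives $|g(V(x^*))-\int p\,(g\circ V)|\lesssim a_j^\alpha\tau^\beta$. We pass from $x^*$ to $x$, and from $V$ to $\hat V$, by (4.2). With $A_j=a_j^\alpha$ and $\kappa=1/\alpha+D/\gamma$, the result is
$$Q_j(p)\lesssim\frac{\rho(x)+r_n}{(j+1)^2}+A_j\tau^\beta+(nA_j^{\kappa}\tau^d)^{-1/2}. \tag{4.8}$$

If $A_j<s_n(D)$, we use $p=0$ instead. These bands contribute $O(s_n(D))$ in total. If $A_j\ge s_n(D)$, we take $\tau=(nA_j^{2+\kappa})^{-1/(2\beta+d)}\le1$. Each of the last two terms of (4.8) then equals
$$n^{-\beta/(2\beta+d)}A_j^{(d-\beta\kappa)/(2\beta+d)}.$$
This is a geometric sequence in $j$. Its sum over $A_j\ge s_n(D)$ is $O(n^{-\beta/(2\beta+d)})$ if $d>\beta\kappa$, is $O(s_n(D))$ if $d<\beta\kappa$, and is $O(s_n(D)\log n)$ if $d=\beta\kappa$. Since $Q_j(\hat p_j)\le Q_j(p)+1/n$, the bound of part (i) holds for $\hat Q$ on $\mathcal E$.

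*Bounding $\hat Q$ in case (ii).* Let $x^*$ be the regular twin. Use the map of Proposition A.4(ii) with $w=(na_j)^{-1/(2\gamma+k)}\le1$, and define $p$ as above with $\tau=1$. Now $\theta\circ\chi$ is affine with slope $O(w)$, and $\|g\circ v\|_{[\gamma]}\lesssim1$. So the Taylor remainder is $O(w^\gamma)$, while $\|p\|_2^2\lesssim w^{-k}$. Comparing also with $p=0$, we get
$$\hat Q\lesssim r_n+\sum_j\min\{a_j^\alpha,(na_j)^{-\gamma/(2\gamma+k)}\}\lesssim r_n+s_n(k).$$
Together with (4.3), these bounds prove the theorem. ∎

**Proof of Theorem 3.2.** In this proof, constants may also depend on $k,x,y$. We use Le Cam's bound (Tsybakov, 2009, Chapter 2) in the following form. Suppose that the target is constant under each of two priors, that its two values differ by $2\delta$, and that the two mixture laws of the data are within $1/2$ in total variation. Then the minimax absolute risk is at least $\delta/2$.

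*A common construction.* Take a closed ball $B$ in the interior of $R_X$, with center $x^*$ and $x\notin B$. Let $B'$ be the concentric ball of half the radius. Let $X$ be uniform. Let $C=T+3$ if $X\in B$, and $C=y_1:=(1+y)/2$ otherwise. Thus no subject near $x$ is followed to time $y$.

Choose a smooth $\eta:R_X\to[0,1]$ that vanishes on $B$ and has $\eta(x)=1$. In any dimension, $\eta_0$ denotes a smooth function with values in $[0,1]$, supported in the unit ball, with $\eta_0(0)=1$. Let $\iota$ be the first coordinate vector of $\mathbb R^k$.

Let $\lambda_0$ be a smooth hazard that vanishes below $-2$, is positive on $U$, and has cumulative hazard $q_0$ at 0 and $q_1$ at 1. Let $\lambda_1,\dots,\lambda_k$ be small, smooth and linearly independent functions, supported in $(0,1)$ and with integral zero. Put
$$\psi_0(u,\vartheta)=\lambda_0(u)+\sum_{i=1}^k\vartheta_i\lambda_i(u).$$
Linear independence gives (A3)(iii) for large $L$.

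Finally, let $\nu$ be smooth and supported in $[-1,1]$, with $\nu(0)=1$ and $\int_{-1}^0\nu=\int_0^1\nu=0$. Put $\nu_a(u)=\nu((u-y)/a)$ for $a\le a_*:=\min(1,y-y_1)/2$. Adding a multiple of $\nu_a$ to a hazard changes nothing before $y_1$ and leaves the survival probability at $y$ unchanged. Hence it moves the density and the hazard at $y$ by amounts of the same order.

All models below have $m=0$ and $\sigma=1$. For large $L$ they satisfy (A1)–(A3), and every point of $B'$ is lightly censored. If two of the conditional hazards differ by $O(\delta)$, the likelihood ratio of $(Z,\Delta)$ is $1+O(\delta)$. This is because the hazards agree outside $U$ and are bounded below on $U$.

*The term $\rho$.* Let $\theta=\rho\eta\iota$ and $\psi_\pm=\psi_0\pm c\,\vartheta_1\nu_{a_*}$. The two models give the same law of the data, since $\theta=0$ on $B$ and follow-up ends at $y_1$ elsewhere. Their values of $\lambda(y|x)$ differ by $2c\rho$.

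*The term $r_n$.* Put $b=c_1(\log n/n)^{1/(2\beta+d)}$. Choose $N\asymp b^{-d}$ disjoint balls of radius $b$ in $B'$, with centers $x_1,\dots,x_N$, and define
$$\theta_l(z)=b^\beta\{\eta(z)+\eta_0((z-x_l)/b)\}\,\iota .$$
In the model $(\psi_\pm,\theta_l)$ the point $x_l$ is a twin of $x$, and $\lambda(y|x)=\lambda_0(y)\pm cb^\beta$.

Fix the sign. Let $1+\delta_l$ be the likelihood ratio of one observation with respect to the model $(\psi_0,b^\beta\eta\iota)$, and let $E_0$ be expectation in that model. The function $\delta_l$ vanishes unless $X$ lies in the $l$-th ball. Hence $E_0\delta_l=0$, $\ \delta_l\delta_{l'}=0$ for $l\ne l'$, and $E_0\delta_l^2\lesssim b^{2\beta+d}$. The $\chi^2$-divergence of the uniform mixture over $l$ from the reference law is therefore
$$N^{-2}\sum_l\{(1+E_0\delta_l^2)^{3n}-1\}\le N^{-1}\exp\{O(c_1^{2\beta+d}\log n)\}.$$
It tends to zero if $c_1$ is small. So the mixtures for the two signs merge in total variation, and the risk is at least of order $b^\beta\asymp r_n$.

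*The term $s_n(D)$.* Write $\bar z=z-x^*$. In the three cases of (2.1), respectively, let $\theta^0(z)$ be
$$|\bar z|^\beta\iota,\qquad(\bar z,0),\qquad\big(\bar z_1,\dots,\bar z_{k-1},\ |(\bar z_k,\dots,\bar z_d)|^{\min(\beta,2)}\big).$$
Put $\theta=c(1-\eta)\theta^0$. This function has bounded norm of order $\beta$, and $\theta(x)=\theta(x^*)=0$. The set $\{z\in B:|\theta(z)|\le w\}$ has volume $O(w^D)$.

Compare $\psi_0$ with
$$\psi_0(u,\vartheta)+\delta\,\nu_a(u)\,\eta_0(\vartheta/w),\qquad\delta=c_2s_n(D),\quad a=\delta^{1/\alpha},\quad w=\delta^{1/\gamma}.$$
Both families satisfy (A2), and the values of $\lambda(y|x)$ differ by $\delta$. The likelihood ratio of one observation is $1+O(\delta)$. It equals one unless $X\in B$, $|\theta(X)|\le w$ and $|Z-y|\le a$. The $\chi^2$-divergence for one observation is thus
$$O(\delta^2aw^D)=O(\delta^{2+1/\alpha+D/\gamma}),$$
which is a small multiple of $1/n$ when $c_2$ is small. Le Cam's bound applies. The maximum of the three lower bounds is at least a third of their sum, which proves the first assertion.

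*Regular twins.* Repeat the last argument with $\theta^0(z)=(\bar z_1,\dots,\bar z_k)$. The twin $x^*$ is regular and the volume is $O(w^k)$, which gives $s_n(k)$.

Next use the family $\psi_+$, and compare this $\theta$ with $\theta+b^\beta\eta_0((\cdot-x)/b)\iota$, where $b=c_3n^{-1/(2\beta+d)}$. In the second model the twin moves by $O(b^\beta)$ and stays regular. The targets differ by a quantity of order $b^\beta$, and the divergence for one observation is $O(b^{2\beta+d})$. For small $c_3$ this gives the remaining term. ∎

**Proof of Theorem 3.3.** The proof of (4.3) did not use a twin. The quantity $\hat Q$ depends only on the first two parts of the sample. So the first assertion follows from Markov's inequality under $E'$ and from $P(\mathcal E^c)=O(1/n)$. The bounds for $\hat Q$ were established on $\mathcal E$ in the proof of Theorem 3.1, and $\hat Q\lesssim1$ always. ∎

## Appendix

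We assume (A1)–(A3) throughout. The first proposition applies to one part of the sample, on the original or on the residual time scale. In the latter case we condition on the earlier parts. We write $\varphi(t,z)$ for the conditional hazard on the scale in use.

**Proposition A.1** *(i) Fix a time $t_I$ for each cell. With probability $1-O(1/n)$, every cell contains at most $2Ln\ell^d$ observations and satisfies $|G_I(t_I)-EG_I(t_I)|\le1/(8L^2)$. If the conditional probability of being at risk at $t_I$ is at least $1/L$ throughout $I$, then all eigenvalues of $EG_I(t_I)$ are at least $1/L^2$.*

*(ii) Let $K$ be bounded and vanish outside $\mathcal T\times S$, where $\mathcal T$ is an interval with right endpoint $t_0$ and $S$ is a union of cells. Suppose that, for $t\in\mathcal T$, the function $\varphi(t,\cdot)$ is at most $\bar\varphi(t)$ on $S$, and is within $\omega(t)$ of a polynomial of degree less than $\beta$ on each cell of $S$. Then $A(K)=\mathcal M(K)+\bar A(K)$, where $t\mapsto\mathcal M(K1_{(-\infty,t]})$ is a martingale. Its jumps are $O(\sup|K|/n)$, and its predictable variation is*
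$$O\Big(n^{-1}\int\bar\varphi(t)\,\|K(t,\cdot)\|_2^2\,dt\Big).$$
*If $J_I(t_0)=1$ for all $I\subset S$, then*
$$\Big|\bar A(K)-\iint K\varphi\Big|\lesssim\int\omega(t)\,\|K(t,\cdot)\|_1\,dt .$$

**Proof.** By scaling, $|e_I|\lesssim\ell^{-d/2}$ on $I$. Each entry of $G_I(t_I)$ is thus an average of $n$ independent terms whose size and variance are $O(\ell^{-d})$. Apply Bernstein's inequality to these entries and to the cell counts. The failure probability for one cell is $O(\exp(-cn\ell^d))$. Since $n\ell^d\asymp\log^2n$, a union bound proves the first claim. The eigenvalue bound follows from (A1)(i) and orthonormality.

For (ii), the process $N_i(t)=\Delta_i1\{Z_i\le t\}$ has intensity $1\{Z_i\ge t\}\varphi(t,X_i)$, and no two of these processes jump together. The statistic (2.2) is a sum of integrals with respect to $dN_i$, with predictable integrands
$$n^{-1}J_I(t)\,K_I(t)^\top G_I(t)^{-1}e_I(X_i).$$
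Let $\bar A(K)$ be its compensator. The bound on the jumps follows from $|K_I|\le\ell^{d/2}\sup|K|$. The predictable variation is at most
$$n^{-1}\sum_I\int\bar\varphi\,J_I\,K_I^\top G_I^{-1}K_I\,dt,$$
and $\sum_I|K_I(t)|^2\le\|K(t,\cdot)\|_2^2$ by Bessel's inequality.

The matrix $G_I(t)$ decreases in $t$, so $J_I(t_0)=1$ implies $J_I(t)=1$ for $t\le t_0$. On $I$, write $\varphi(t,\cdot)=\pi^\top e_I+\delta$, with a coefficient vector $\pi$ and $|\delta|\le\omega(t)$. The contribution of $I$ to the integrand of $\bar A(K)$ is
$$K_I^\top\pi+K_I^\top G_I^{-1}\,n^{-1}\sum_{X_i\in I}1\{Z_i\ge t\}\,e_I(X_i)\,\delta(X_i).$$
The first term is within $\omega(t)\int_I|K|$ of $\int_IK\varphi$. By the bound on the cell count, the second is $O(|K_I|\ell^{d/2}\omega(t))$, which is $O(\omega(t)\int_I|K|)$. Summing over $I$ and integrating over $t$ completes the proof. ∎

**Proposition A.2** *For large $n$ there is an event $\mathcal E$ of probability $1-O(1/n)$, determined by the first two parts of the sample, on which the following hold.*

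*(i) $\sup|\hat m-m|+\sup|\hat\sigma-\sigma|+\sup|\hat V-V|\lesssim r_n$.*

*(ii) $\hat B$ contains the ball of radius $1/(2L)$ about every lightly censored point.*

*(iii) For each cell in $\hat B$, the expectation of $G_I(T+1)$ given the first part has all eigenvalues at least $5/(8L^2)$.*

**Proof.** For a cube $H$, let $t_H=\inf_H(m+\sigma)+1/L$. For large $n$, this exceeds $m(x)+\sigma(x)+1/(2L)$ for all $x\in H$. By (A3)(i) and Proposition A.1(i), with probability $1-O(1/n)$ we have $J_I(t_H)=1$ for all $H$ and all $I\subset H$. By (A3)(ii), Proposition A.1(ii) applies up to time $t_H$, with $\int\bar\varphi\lesssim1$ and $\int\omega\lesssim\ell^\beta$.

The kernel $e_H(x)^\top e_H(\cdot)$ has bounded $L_1$-norm and reproduces polynomials of degree less than $\beta$. Hence the compensator of $\hat\Lambda(y|x)$ is within $O(h^\beta)$ of $\Lambda(y|x)$ for $y\le t_H$.

The martingale part is a linear combination, with bounded coefficients, of the martingales that belong to the coordinates of $h^{-d/2}e_H$. Their jumps and predictable variations are $O(1/(nh^d))=O(r_n^2/\log n)$. A martingale started at zero, with jumps at most $b$ and predictable variation at most $s^2$, satisfies
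$$P\{\sup|\mathcal M|\ge z\}\le2\exp\{-z^2/(2s^2+2bz)\}$$
(van de Geer, 1995, Lemma 2.1). Take $z$ to be a large multiple of $r_n$ and sum over the cubes. With probability $1-O(1/n)$,
$$|\hat\Lambda(y|x)-\Lambda(y|x)|\lesssim r_n\quad\text{for all }x\text{ and all }y\le m(x)+\sigma(x)+1/(2L).$$

On $m(x)+\sigma(x)U$, the hazard lies between $1/L^2$ and $L^2$. So $\tilde m_0$ and $\tilde m_1$ are uniformly within $O(r_n)$ of $m$ and $m+\sigma$. The true pair is admissible in Step 1, which gives the bounds for $\hat m$ and $\hat\sigma$. The bound for $\hat V$ then follows from the last display.

Now condition on the first part, and apply Proposition A.1(i) to the second part with $t_I=T+1$. Claim (iii) follows from the definition of $\hat B$. For large $n$ we have $\hat m+\hat\sigma(T+1)\le m+\sigma(T+2)$. Also, a cell that meets the ball in (ii) lies in the concentric ball of radius $1/L$. For such a cell, the eigenvalues of $G_I(T+1)$ are at least $7/(8L^2)$. This proves (ii). ∎

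**Proposition A.3** *We have $k\le M$. There is a map $\Pi:\mathbb R^M\to\Theta$ with $\|\Pi\|_{[\gamma]}\lesssim1$ and $\Pi(v(\vartheta))=\vartheta$ for $|\vartheta|\le1$.*

**Proof.** The case $k=0$ is trivial. The integral in (A3)(iii) is Lipschitz in $u$ with constant $L|\vartheta-\vartheta'|$. Since $M\ge2L^2$,
$$|v(\vartheta)-v(\vartheta')|\ge|\vartheta-\vartheta'|/(2L). \tag{A.1}$$
So for $|\vartheta_0|\le1$, the matrix $\nabla v(\vartheta_0)$ has a left inverse $P$ of norm at most $2L$. In particular $k\le M$, which is why the constants in the upper bounds need not depend on $k$.

The map $Pv$ has derivative equal to the identity at $\vartheta_0$ and has bounded norm of order $\gamma>1$. By the inverse function theorem, it has a local inverse, with bounded norm of order $\gamma$, on a ball of radius $c$ about $Pv(\vartheta_0)$. By (A.1), the map $(Pv)^{-1}\circ P$ sends $v(\vartheta)$ to $\vartheta$ whenever $v(\vartheta)$ lies in a ball of some smaller fixed radius about $v(\vartheta_0)$.

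Cover $v(\{|\vartheta|\le1\})$ by a bounded number of such balls, in such a way that the balls of half the radius still cover it. Take smooth nonnegative functions supported in these balls, with bounded derivatives, whose sum is at most one everywhere and equals one on $v(\{|\vartheta|\le1\})$. Let $\Pi$ be the corresponding weighted sum of the local maps. It takes values in $\Theta$, because $\Theta$ is convex and contains the origin. ∎

The last proposition is the source of the exponent $D$. It provides a set of near-twins, of volume at least of order $w^D$, on which $\theta$ remains smooth after rescaling by $w$.

**Proposition A.4** *Let $x^*$ be lightly censored and let $0<w\le1$. In each of the following cases there is an injective, continuously differentiable map $\chi$ from the unit ball of $\mathbb R^d$ into the ball of radius $1/(2L)$ about $x^*$, with $\chi(0)=x^*$ and the stated properties.*

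*(i) If $k\ge1$, then $|\det\nabla\chi|\gtrsim w^D$ and $\|\theta\circ\chi-\theta(x^*)\|_{[\beta]}\lesssim w$.*

*(ii) If $x^*$ is a regular twin, then $|\det\nabla\chi|\gtrsim w^k$, and $\theta\circ\chi$ is affine with slope $O(w)$.*

**Proof.** Translate so that $x^*=0$ and $\theta(x^*)=0$. For $k=0$, take $\chi(z)=cz$. In (i), take $\chi(z)=cw^{1/\beta}z$ if $\beta\le1$, and $\chi(z)=cwz$ if $\beta>1$ and $k\ge d$.

In the remaining cases $\beta>1$ and $1\le k\le d$, with $k<d$ in (i). Put $b=\min(\beta,2)$, so that
$$|\nabla\theta(z)-\nabla\theta(0)|\le L|z|^{b-1}.$$
Let $s$ be the $k$-th largest singular value of $\nabla\theta(0)$.

*The near-critical case.* Suppose that we are in (i) and that $s\le w^{1-1/b}$. Choose orthogonal coordinates $(z',z'')\in\mathbb R^{k-1}\times\mathbb R^{d-k+1}$ in which $|\nabla_{z''}\theta(0)|\le s$, and put
$$\chi(z)=c\,(wz',\ w^{1/b}z'').$$
Its determinant is of order $w^D$. The derivative of $\theta\circ\chi$ at zero is $O(w+sw^{1/b})=O(w)$. Derivatives of order $i\ge2$ enter the norm only if $b=2$, and they are $O(w^{i/2})$. The top Hölder seminorm is $O(w^{\beta/b})$. All of these are $O(w)$. So the first derivative and the function itself are $O(w)$ on the whole ball.

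*The submersive case.* Suppose that we are in (i) with $s>w^{1-1/b}$, or in (ii). Choose orthogonal coordinates $(t',t'')\in\mathbb R^k\times\mathbb R^{d-k}$ with $\nabla_{t''}\theta(0)=0$. The matrix $\Gamma=\nabla_{t'}\theta(0)$ has $|\Gamma^{-1}|=1/s$.

Let $\varrho=c\,s^{1/(b-1)}$. For small $c$, the set $\{|t'|\le\varrho,\ |t''|\le\varrho\}$ lies in the ball of radius $1/(2L)$, and on this set $|\nabla\theta-\nabla\theta(0)|\le s/4$. For $|t''|\le\varrho$ and $|\vartheta|\le s\varrho/2$, consider the map
$$t'\mapsto t'-\Gamma^{-1}\{\theta(t',t'')-\vartheta\}.$$
On $\{|t'|\le\varrho\}$ it has Lipschitz constant at most $1/4$, and its values have norm at most $(|t'|+|t''|)/4+|\vartheta|/s\le\varrho$. So it has a unique fixed point $t'(\vartheta,t'')$, which is continuously differentiable by the implicit function theorem.

In both situations $s\varrho=cs^{b/(b-1)}\gtrsim w$. Hence there is a constant $c'>0$ with $c'w\le s\varrho/2$. For $z=(z',z'')\in\mathbb R^k\times\mathbb R^{d-k}$, define
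$$\chi(z)=\big(t'(c'wz',\varrho z''),\ \varrho z''\big).$$
Then $\theta(\chi(z))=c'wz'$, so $\chi$ is injective and $\theta\circ\chi$ has the required form.

The smallest singular value of $\nabla_{t'}\theta$ lies between $3s/4$ and $5s/4$, and the others are at most $L$. Therefore
$$|\det\nabla\chi|=\frac{(c'w)^k\varrho^{d-k}}{|\det\nabla_{t'}\theta|}\gtrsim w^k\,s^{(d-k)/(b-1)-1}.$$
In (ii), $s\asymp1$, and the right side is of order $w^k$. In (i), the exponent of $s$ is nonnegative, because $d-k\ge1\ge b-1$. Using $s>w^{(b-1)/b}$, the right side is then at least
$$w^{k+(d-k-b+1)/b}=w^D .\qquad∎$$
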